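# Optimal Simple Regret for Bayesian Optimization with Unknown Gaussian Process Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) models an expensive objective as a sample path of a Gaussian process (GP), whose hyperparameters are seldom known. For this setting, Ha et al. bounded the expected simple regret, the gap between the global maximum and the best of $T$ evaluated points. Their bound, like later ones, decays no faster than $T^{-1/2}$. We determine the optimal order of this quantity on $[0,1]^d$. For Matérn kernels it is $T^{-1/2-\nu/d}$ when $\nu<2$ and $T^{-1+1/\nu-2/d}$ when $\nu>2$. For the squared exponential kernel it is $T^{-1-2/d}(\log T/\log\log T)^2$, with an extra factor $\log\log T$ when $d=1$. One algorithm attains all these rates without knowing the kernel family, smoothness, lengthscales, variance or noise level. The matching lower bounds hold even for algorithms that know all of them. At $\nu=2$ our bounds match up to logarithmic factors.

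## 1 Introduction

Bayesian optimization searches for the maximum of a black-box function through a limited number of noisy evaluations. Its classical theory assumes that the function is drawn from a known GP [2]. In applications, the kernel must be inferred from the same adaptively chosen data that drive the search.

Ha et al. [1] address this by mixing random evaluations into GP-UCB and modifying the loss used to fit the hyperparameters. Their main result, Theorem 6.8, bounds the expectation of
$$S_T=\max_x f(x)-\max_{t\le T}f(x_t)$$
on an event of high probability. It assumes differentiable sample paths, an additive loss, and consistency of the hyperparameter estimator on i.i.d. data.

We ask how small $\mathbb E S_T$ can be, and how much is lost by not knowing the hyperparameters. The last column below defines the rate $\rho_T$ that answers the first question. Here SE means squared exponential, and $\tilde O$ hides powers of $\log T$.

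| Kernel | Ha et al. [1] | Known hyperparameters [5] | This paper: $\rho_T$ |
|---|---|---|---|
| Matérn, $\nu<2$ | $\tilde O(T^{-\nu/(2\nu+d(d+1))})$, if paths are differentiable | not covered | $T^{-1/2-\nu/d}$ |
| Matérn, $\nu>2$ | $\tilde O(T^{-\nu/(2\nu+d(d+1))})$ | $\tilde O(T^{-1/2})$ | $T^{-1+1/\nu-2/d}$ |
| SE, $d\ge2$ | $\tilde O(T^{-1/2})$ | $O(T^{-1/2}\log\log T)$ | $T^{-1-2/d}(\log T/\log\log T)^2$ |
| SE, $d=1$ | $\tilde O(T^{-1/2})$ | $O(T^{-1/2}\log\log T)$ | $T^{-3}(\log T)^2/\log\log T$ |

For the Matérn-5/2 kernel in two dimensions, the exponent is $5/22$ in [1], $1/2$ in [5], and $8/5$ here. Our contributions are as follows.

- We give an algorithm, Smoothness-Adaptive Zooming for BO (SAZ-BO), whose only inputs are $d$ and $T$.
- We prove that it achieves $\mathbb ES_T=O(\rho_T)$, with no exceptional event and no consistency assumption.
- We prove that every algorithm has $\mathbb ES_T=\Omega(\rho_T)$. In these cases, unknown hyperparameters therefore cost only a constant factor.

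## 2 Related Work

For objectives in a reproducing kernel Hilbert space (RKHS), Berkenkamp et al. [7] handle an unknown lengthscale by enlarging the function class over time, and Ziomek et al. [8] do so by balancing several candidates. For GP sample paths, the closest work after [1] is that of Wang [6]. It studies GP-UCB with maximum likelihood estimates, for known smoothness and noise level. It proves no-regret convergence, and cumulative regret $O(\sqrt T\log^2T)$ under further conditions.

With known hyperparameters, cumulative regret $\tilde O(\sqrt T)$ was proved by Scarlett [3] in one dimension, by Wang, Tan and Scarlett [9] for Brownian motion, and by Iwazaki [4] for smooth kernels. Zheng [5] obtains such bounds in expectation by bounding the mean number of near-optimal cells of a smooth path. Dividing by $T$ gives the best earlier bounds on $S_T$ that we know for these models, apart from what a fixed grid gives in low dimension. We also count near-optimal cells, but we need all moments and every $\nu>0$.

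Astete-Morales et al. [10] observed that extra evaluations scattered near a good point accelerate $S_T$. They obtain the exponent $1/2+2/d$ for an evolution strategy on a noisy quadratic, assuming that the strategy converges at a stated rate. We use their idea. The factor $T^{-1+1/\nu}$ is the rate of Polyak and Tsybakov [11] for recommending one point of a strongly concave Hölder function; see also [12].

Several other tools are borrowed. Estimating smoothness from squared differences follows Istas and Lang [13]. Refining a prescribed number of top-ranked cells per level appears in Bartlett et al. [14]. Our Fan routine adapts Dudley's approximation of convex bodies by polytopes [15]. The link between persistence probabilities and the location of the maximum is due to Molchan [16]. Lemma B.2 is a Kac–Rice argument [20].

## 3 Problem Statement

Let $\mathcal X=[0,1]^d$, and let $f$ be a continuous centered stationary GP with kernel $k$. At step $t$, an algorithm chooses $x_t\in\mathcal X$ from the past data and its own randomness. It observes $f(x_t)+\xi_t$, where the $\xi_t\sim N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. We write $x^*$ for the maximizer of $f$ on $\mathcal X$, and $f^*=f(x^*)$. Expectations are over $f$, the noise and the algorithm.

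Constants $c,C>0$ may change from line to line. They may depend on $d,k,\sigma$ and on fixed indices such as a moment order, but not on $T$ or on dyadic levels. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Put $h_j=2^{-j}$, and let $\mathcal Q_j$ be the set of closed dyadic cubes of side $h_j$ in $\mathcal X$, called cells. The concentric dilation of $Q$ by $\lambda$ is $\lambda Q$. Ties are broken measurably.

## 4 Issues in Reaching the Optimal Regret

### 4.1 Some Hyperparameters Cannot Be Learned

For $d\le3$, two isotropic Matérn laws on $\mathcal X$ are equivalent if they share $\nu$ and the product $\text{variance}\times\text{lengthscale}^{-2\nu}$ [17]. No sampling scheme can then estimate both variance and lengthscale consistently. We estimate only $\nu$, and compare cells by rank so that the other parameters are never needed.

### 4.2 Averaging the Cumulative Regret Loses a Polynomial Factor

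The following heuristic explains the rates. At scale $h$, a Matérn path differs from a polynomial by about $h^\nu$. Hence $T$ evaluations resolve it down to $h=T^{-1/(2\nu)}$. This locates $x^*$ within $h$ if $\nu<2$, and within $h^{\nu-1}$ if $\nu>2$. A further $T$ evaluations spread over that region come closer to $x^*$ by a factor $T^{-1/d}$. A bound on the average regret cannot see this gain.

A proof in expectation must also control rare paths with nearly tied or nearly flat maxima, and it must avoid the logarithms that union bounds introduce.

## 5 Smoothness-Adaptive Zooming for Bayesian Optimization

SAZ-BO runs two branches with budget $T/2$ each. A branch halts if its budget is exhausted or an instruction cannot be carried out. Leftover evaluations are arbitrary. Extra evaluations never increase $S_T$, so we do not have to decide which branch suits the kernel.

We use three routines on a cube $Q$ of side $h$. Each makes at most $m$ evaluations. On a face of $\mathcal X$, replace $d$ by the dimension of the face.

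- **Fit$(Q,q,m)$** evaluates each of the $(q+1)^d$ tensor Chebyshev nodes $\lfloor m/(q+1)^d\rfloor$ times. It returns the polynomial of degree at most $q$ in each variable that interpolates the averages.
- **Grid$(Q,m)$** evaluates the vertices of the finest dyadic subdivision of $Q$ that has at most $m$ vertices.
- **Fan$(g,Q,B,m)$** finds a maximizer $\hat x$ of $g$ on $Q$. For each $l\ge0$ with $m^{(l)}:=\lfloor m/(2(l+1)^2)\rfloor\ge1$, it sets $\mu_l=2^{-l}+2B/h$ and divides $\hat x+[-5B/\mu_l,5B/\mu_l]^d$ into $\lfloor (m^{(l)})^{1/d}\rfloor^d$ equal cubes. For each of their centers $z$, it evaluates a maximizer over $Q$ of $g(x)-\frac{\mu_l}2|x-z|^2$.

### 5.1 The Branch for Finite Smoothness

**Pilot.** For $r=1,\dots,\lfloor\log T\rfloor$, put $n_r=r+\lceil T^{1/(4r)}\rceil$. Evaluate each point $(i/n_r,0,\dots,0)$, $0\le i\le n_r$, exactly $\lfloor T/(4(n_r+1)\log T)\rfloor$ times. Let $V_r$ be the mean square of the $r$-th differences of the averages. Stop at the first $r$ with $V_r>n_r^{2-2r}$, and call it $q$. Set
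$$\tilde\nu=\frac{-\log V_q}{2\log n_q},\qquad J=\Big\lceil\frac{\log_2T}{2\tilde\nu}\Big\rceil .$$
The branch halts if no such $r$ exists or if $\tilde\nu\le0$.

**Search.** This stage uses only $(q,J)$. Put
$$\hat\nu=\frac{\log_2T}{2J},\qquad \beta=\frac{\min(\hat\nu,1)}4,\qquad w_j=2^{\beta(J-j)},$$
$$m_j=\Big\lfloor\frac{(1-2^{-\beta})T}{2^{d+6}w_j^2}\Big\rfloor,\qquad B_j=w_jh_j^{\hat\nu-1}.$$
Start with $\mathcal C_0=\{\mathcal X\}$. For $j=0,\dots,J$:

1. For each $Q\in\mathcal C_j$, compute $g_Q=\mathrm{Fit}(Q,q,m_j)$. Then run $\mathrm{Grid}(Q,m_j)$ and $\mathrm{Fan}(g_Q,Q,B_j,m_j)$.
2. Keep the $\lceil w_j\rceil$ cells with the largest scores $\max_Qg_Q$, or all cells if there are fewer. Their children form $\mathcal C_{j+1}$.

Since $|\mathcal C_j|\le2^{d+2}w_j$, the search uses at most $3T/16$ evaluations. The pilot uses at most $T/4$.

### 5.2 The Branch for the SE Kernel

Put $m=\lfloor T/3^{d+3}\rfloor$ and
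$$n=\Big\lceil\frac{20\log T}{\log\log T}\Big\rceil,\qquad \eta=\frac{(\log T)^{d+5}}{\sqrt T},\qquad b(u)=\min\Big\{2n^2,\frac n{\sqrt{u(1-u)}}\Big\}.$$

1. Evaluate the vertices of $\mathcal X$. On every other closed face $F$, including $\mathcal X$ itself, compute $g_F=\mathrm{Fit}(F,n,m)$ and run $\mathrm{Fan}(g_F,F,\eta,m)$. Let $g=g_{\mathcal X}$, with maximizer $\hat x$.
2. Divide $\mathcal X$ into cubes $Q$ of side $h=1/\lceil T^{1/30}\rceil$. Run $\mathrm{Fan}(g,Q,\eta,\lfloor mh^d\rfloor)$ on each.
3. Estimate each $\partial_if(\hat x)$ by applying formula (4) of Appendix A along the $i$-th coordinate line through $\hat x$. Use the average of $\lceil m|\lambda_l|/(2d\,b(\hat x_i))\rceil$ evaluations at node $l$. Call the resulting vector $\hat G$.
4. For each integer $0\le l\le\log T$, choose $m^{(l)}$ points with the smallest covering radius for the box
$$A_l=\hat G-\nabla g(\hat x)+2^lT^{-1/2}\prod_{i=1}^d[-b(\hat x_i),b(\hat x_i)].$$
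For each such point $a$, evaluate a maximizer of $g(x)+a\cdot x$ over $\{x\in\mathcal X:|x-\hat x|\le T^{-1/4}\}$.

For large $T$, these steps use at most $(2\cdot3^d+3)m<T/2$ evaluations.

## 6 Theoretical Analysis for SAZ-BO

We state the results here and prove them in Appendix B.

**Assumption 6.1.** One of the following holds.

- **(M)** For some $\nu>0$, the kernel has a spectral density $\Psi$ with $\Psi(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ on $\mathbb R^d$.
- **(SE)** $k(x,y)=s^2\exp\big(-\sum_i(x_i-y_i)^2/(2\ell_i^2)\big)$ for some $s,\ell_1,\dots,\ell_d>0$.

Condition (M) includes all Matérn kernels with arbitrary anisotropy, as well as their sums with each other and with SE kernels.

We first show that the pilot finds the right depth up to an additive constant.

**Proposition 6.2.** Under (M), for large $T$, with probability at least $1-T^{-8}$,
$$\nu+\tfrac12\le q\le\nu+2,\qquad \Big|J-\frac{\log_2T}{2\nu}\Big|\le C.\tag{1}$$

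Next, we show that few cells compete for the maximum at any level. Put $\varepsilon_j=h_j^\nu$. For a continuous function $v$ and a cell $Q\in\mathcal Q_j$, define
$$D_Q(v)=\frac{\max_{\mathcal X}v-\max_Qv}{\varepsilon_j},\qquad N_j(t)=\#\{Q\in\mathcal Q_j:D_Q(v)\le t\}.$$
Let $\mathcal G$ be the class of continuous centered stationary GPs with spectral density at least $c_0(1+|\omega|^2)^{-\nu-d/2}$. Under (M), we fix $c_0\in(0,1]$ so that $f\in\mathcal G$.

**Proposition 6.3.** Let $v$ be a process in $\mathcal G$ plus any continuous deterministic function. For all $j\ge0$, $t\ge1$ and $p\ge1$,
$$\|N_j(t)\|_p\le Ct^{d/\nu},$$
where $C$ depends only on $c_0,\nu,d,p$.

The next bound is deterministic. Up to logarithms it is linear in the inverse curvature at $x^*$, which allows us to integrate over nearly flat maxima.

**Proposition 6.4.** Let $Q\ni x^*$ be a cube of side $h$, and let $\kappa\ge0$. Suppose that on $Q$,
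$$|\nabla(f-g)|\le B,\qquad\|\nabla^2(f-g)\|\le B/h,\qquad f^*-f(x)\ge\kappa|x-x^*|^2.$$
Put $\Lambda=1+(\kappa+B/h)^{-1}$. If $m\ge2\log_2^2(4+4h/B)$, then $\mathrm{Fan}(g,Q,B,m)$ evaluates a point $x$ with
$$f^*-f(x)\le CB^2m^{-2/d}\Lambda(1+\log\Lambda)^4.$$

We can now state the main results, with $\rho_T$ as in Section 1.

**Theorem 6.5.** Under Assumption 6.1, for all large $T$, SAZ-BO satisfies:

1. $\mathbb ES_T\le C\rho_T$ under (M) with $\nu\ne2$, and $\mathbb ES_T\le CT^{-1/2-2/d}\log T$ if $\nu=2$;
2. $\mathbb ES_T\le C\rho_T$ under (SE).

**Theorem 6.6.** Under Assumption 6.1, for all large $T$, every algorithm satisfies $\mathbb ES_T\ge c\rho_T$, even if it knows $k$ and $\sigma$. For $\nu=2$, the bound is $\mathbb ES_T\ge cT^{-1/2-2/d}/\log T$.

**Discussion.** By Markov's inequality, Theorem 6.5 gives $\mathbb E[S_T\mid f]\le C\rho_T/\delta$ with probability at least $1-\delta$ over $f$. This is the form of the guarantee in [1], with a polynomially faster rate for every kernel and dimension. Since $S_T$ is nonincreasing, restarting with doubled budgets removes the need to know $T$.

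## 7 Conclusion and Limitation

We have determined the optimal order of the expected simple regret for SE kernels and for Matérn kernels with $\nu\neq2$. It can be attained without any knowledge of the hyperparameters.

**Limitation.** A gap of $\log^2T$ remains at $\nu=2$. As in [1], $S_T$ measures the best point evaluated. An algorithm generally cannot tell which point that is, so our rates do not apply to a single recommendation or to cumulative regret. Our domain is a cube, whereas [1] allows convex sets. The constants and the threshold on $T$ depend on the kernel and may be large, and we have run no experiments.

## A Preliminaries

### A.1 Gaussian Processes

We use the following standard facts [19, 20].

A continuous GP on $\mathcal X$ with nondegenerate increments has an almost surely unique maximizer [18, Lemma 2.6]. An almost surely finite measurable seminorm of a centered GP has a Gaussian tail (Fernique). This tail can only decrease when the covariance decreases (Anderson). For $G\sim N(0,\Sigma)$, Gaussian concentration gives
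$$\mathbb P\big(\big||G|-\sqrt{\operatorname{tr}\Sigma}\big|>t\big)\le Ce^{-ct^2/\|\Sigma\|}.$$

If $Z$ is centered and jointly Gaussian with a GP $u$, the Cameron–Martin formula states that, for measurable $\Phi\ge0$,
$$\mathbb E[e^Z\Phi(u)]=e^{\operatorname{Var}Z/2}\,\mathbb E\,\Phi\big(u+\operatorname{Cov}(Z,u(\cdot))\big).\tag{2}$$
Each $\phi$ in the RKHS $\mathcal H$ of $u$ equals $\operatorname{Cov}(Z,u(\cdot))$ for some $Z$ of variance $\|\phi\|_{\mathcal H}^2$. Applying Cauchy–Schwarz to $1_E=1_Ee^{Z/2}\cdot1_Ee^{-Z/2}$ yields
$$\mathbb P(u\in E)^2\le e^{\|\phi\|_{\mathcal H}^2}\,\mathbb P(u+\phi\in E)\,\mathbb P(u-\phi\in E).\tag{3}$$

For a spectral density $\Psi_u$, the squared norm $\|\phi\|^2_{\mathcal H}$ is a constant times $\int|\hat\phi|^2/\Psi_u$. Fix $\psi\in C_c^\infty$. For $h\le1$ we have $1+|\omega|^2\le h^{-2}(1+h^2|\omega|^2)$. A change of variables therefore shows that the *bump* $h^\nu\psi((\cdot-y)/h)$ has RKHS norm at most $C_\psi$, uniformly over $h\le1$, $y$ and $u\in\mathcal G$. The same inequality shows that $\mathcal G$ is closed under $u\mapsto h^{-\nu}u(h\,\cdot)$.

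Under Assumption 6.1, the spectral density is bounded below near the origin. Hence $1-k(x,y)/k(x,x)\ge c|x-y|^2$ on $\mathcal X$. When $\nabla f(x)$ exists, it is nondegenerate and independent of $f(x)$.

### A.2 Polynomials

Chebyshev interpolation of degree $n$ has Lebesgue constant $O(\log n)$. The Markov and Bernstein inequalities give $|P'(u)|\le b(u)\sup_{[0,1]}|P|$ when $\deg P\le n$. By the Hahn–Banach and Carathéodory theorems, for each $u$ there are at most $n+2$ nodes $u_l\in[0,1]$ and weights $\lambda_l$ such that
$$P'(u)=\sum_l\lambda_lP(u_l)\quad(\deg P\le n),\qquad\sum_l|\lambda_l|\le b(u).\tag{4}$$

We write $\|u\|_{r,h,Q}=\max_{|\alpha|\le r}h^{|\alpha|}\sup_Q|\partial^\alpha u|$. On a cube $R$ of side $h$, the Sobolev inequality reads
$$\sup_R|u|^p\le C\sum_{|\alpha|\le d}h^{-d}\int_R\big|h^{|\alpha|}\partial^\alpha u\big|^p.\tag{5}$$

## B Theoretical Derivations

Throughout, $T$ is large. Since $S_T\le2\sup|f|$, Cauchy–Schwarz shows that an event of probability $O(T^{-8})$ contributes $O(T^{-4})$ to $\mathbb ES_T$. This is negligible for all our rates.

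### B.1 Proof of Proposition 6.2

Fix $r\le\nu+2$ and put $h=1/n_r$, so that $h^{2r}\asymp T^{-1/2}$. Along the first axis, $f$ has spectral density of order $(1+\lambda^2)^{-\nu-1/2}$. Its $r$-th differences with step $h$ thus form a stationary sequence whose spectral density on $[-\pi,\pi]$ has order
$$|\lambda|^{2r}h^{2\nu}\sum_{l\in\mathbb Z}\big(h^2+(\lambda+2\pi l)^2\big)^{-\nu-1/2}\asymp h^{2\nu}|\lambda|^{2r}(h^2+\lambda^2)^{-\nu-1/2}.$$
The noise adds at most $CT^{-3/4}\log T=o(h^{2r})$ to this density. Let $\Sigma$ be the covariance matrix of the observed differences. Its norm is at most a constant times the supremum of their spectral density.

If $r<\nu+\frac12$, then $\|\Sigma\|\le Ch^{2r-1}$. If $r\ge\nu+\frac12$, then $\|\Sigma\|\le Ch^{2\nu}$ and $\operatorname{tr}\Sigma\asymp n_rh^{2\nu}$. By Gaussian concentration, with probability at least $1-Ce^{-cn_r}$, we have $V_r\le Ch^{2r-1}$ in the first case and $V_r\asymp h^{2\nu}$ in the second.

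On these finitely many events, the pilot does not stop at any $r<\nu+\frac12$. It stops by $r=\lfloor\nu\rfloor+2$, since then $2\nu<2r-2$. Finally, $V_q\asymp n_q^{-2\nu}$ gives $|\tilde\nu-\nu|\le C/\log T$, and (1) follows. ∎

### B.2 Proof of Proposition 6.3

If $2^{i\nu}\ge t$, passing from cells to their ancestors gives
$$N_j(t)\le2^{id}N_{(j-i)_+}(1).\tag{6}$$
It therefore suffices to bound $a_j=\mathbb EN_j(1)^p$ for each integer $p\ge1$.

Split $\mathcal Q_j$ into at most $2^d$ classes according to the parities of the cell indices, and fix a class. For each of its cells, take a bump $0\le\phi_Q\le2\varepsilon_j$ that equals $2\varepsilon_j$ on $Q$ and is supported in the interior of $2Q$. These supports are disjoint.

For a set $I$ of $p$ cells in the class, put $\phi_I=\sum_{Q\in I}\phi_Q$, so that $\|\phi_I\|_{\mathcal H}\le Cp$. Let $E_I$ be the set of functions with $D_Q\le1$ for all $Q\in I$.

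- If $v-\phi_I\in E_I$, then $\max_Qv\ge\max_{Q'}v+\varepsilon_j$ for every $Q\in I$ and every $Q'\notin I$ in the class. This holds for at most one $I$. Hence $\sum_I\mathbb P(v-\phi_I\in E_I)\le1$.
- If $v+\phi_I\in E_I$, then $D_Q(v)\le3$ for all $Q\in I$. Hence $\sum_I\mathbb P(v+\phi_I\in E_I)\le\mathbb EN_j(3)^p$.

Let $N'$ count the cells of the class with $D_Q(v)\le1$. By (3) and Cauchy–Schwarz,
$$\mathbb E\binom{N'}p=\sum_I\mathbb P(v\in E_I)\le C\big(\mathbb EN_j(3)^p\big)^{1/2}.$$
Now use $N'^p\le C(1+\binom{N'}p)$, sum over the classes, and apply (6) with $t=3$. This gives
$$a_j\le C+C\sqrt{a_{(j-i)_+}}$$
for a fixed $i\ge1$. Since $a_0=1$, induction shows that $(a_j)$ is bounded. ∎

From now on, $D_Q$ means $D_Q(f)$. Put $\gamma=1+d/\nu$. Grouping cells by the dyadic size of $1+D_Q$ gives, for every $p$,
$$\Xi_j:=\sum_{Q\in\mathcal Q_j}(1+D_Q)^{-\gamma}\le\sum_{l\ge0}2^{-l\gamma}N_j(2^{l+1}),\qquad\|\Xi_j\|_p\le C.\tag{7}$$

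### B.3 Proof of Proposition 6.4

Put $L=B/h$, and let $l\ge0$ be minimal with $2^{-l}\le\kappa+L$. Then $2^l\le2\Lambda$ and $m^{(l)}\ge1$. Also, $\mu=\mu_l$ satisfies $2L\le\mu\le4\max(\kappa,L)$.

Because $\hat x$ maximizes $g$,
$$\kappa|\hat x-x^*|^2\le f^*-f(\hat x)\le(f-g)(x^*)-(f-g)(\hat x)\le B|\hat x-x^*|.\tag{8}$$
Together with $|\hat x-x^*|_\infty\le h=B/L$, this gives $|\hat x-x^*|_\infty\le4B/\mu$.

Let $a=\nabla(f-g)(x^*)$ and $z^*=x^*+a/\mu$. Then $z^*$ lies in the cube used by Fan, so some center $z$ satisfies $|z-z^*|\le CB\mu^{-1}(m^{(l)})^{-1/d}$. Let $x=x^*+v$ be the point evaluated for this $z$. Its optimality and Taylor's theorem give
$$g(x)-g(x^*)\ge\tfrac\mu2|v|^2+\mu v\cdot(x^*-z),\qquad(f-g)(x)-(f-g)(x^*)\ge a\cdot v-\tfrac L2|v|^2.$$
Adding these inequalities,
$$f^*-f(x)\le\mu|v||z-z^*|-\tfrac\mu4|v|^2\le\mu|z-z^*|^2\le CB^2m^{-2/d}\,2^l(l+1)^{4/d}.$$
The claim follows from $2^l\le2\Lambda$. ∎

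Whenever we apply this proposition, $m\ge T^c$ and $h/B\le T^C$, so its condition on $m$ holds.

### B.4 The Sample Path Near Its Maximum

Assume (M). Let $\Omega_0=\{|\omega|\le1\}$ and $\Omega_i=\{2^{i-1}<|\omega|\le2^i\}$ for $i\geq 1$. Call $u$ a *band-$i$ component* of $f$ if $u$ and $f-u$ are independent centered stationary GPs and the spectral density of $u$ vanishes outside $\Omega_i$. Such a process is smooth. Its spectral density is at most $\Psi$, so
$$\operatorname{Var}\big(h_i^{|\alpha|}\partial^\alpha u(x)\big)\le C_\alpha\varepsilon_i^2.$$
The first lemma says that these components have their typical size on near-optimal cells.

**Lemma B.1.** Fix $r\in\mathbb N$, $p\ge1$ and $a>0$. For a band-$i$ component $u$, put
$$U_{i,j}=\max_{Q\in\mathcal Q_j}\frac{\|u\|_{r,h_i,3Q}}{\varepsilon_i\sqrt{1+D_Q}}.$$
Then $\|U_{i,j}\|_p\le C2^{a(i-j)_+}$.

*Proof.* An ancestor $Q'$ of $Q$ satisfies $3Q\subset3Q'$ and $D_{Q'}\le D_Q$. Thus $U_{i,j}\le U_{i,i}$ for $i<j$, and we may assume $i\ge j$. We may also assume $p\ge\max(2\gamma,d/a)$.

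For fixed $x$ and $|\alpha|\le r+d$, let $Z=h_i^{|\alpha|}\partial^\alpha u(x)/\varepsilon_i$. Then $\operatorname{Var}Z\le C$, and for all $y$,
$$|\operatorname{Cov}(Z,f(y))|=|\operatorname{Cov}(Z,u(y))|\le C\varepsilon_j.$$
Shifting $f$ by this covariance changes $D_Q$ by at most $C$. Since $|Z|^p\le C(e^Z+e^{-Z})$, formula (2) gives
$$\mathbb E\big[|Z|^p(1+D_Q)^{-\gamma}\big]\le C\,\mathbb E(1+D_Q)^{-\gamma}.$$
Cover $3Q$ by $3^d2^{d(i-j)}$ cubes of side $h_i$, apply (5) on each, and sum over $Q$. We obtain $\mathbb EU_{i,j}^p\le C2^{d(i-j)}\mathbb E\Xi_j$. Now use (7). ∎

For the second lemma, assume (SE), or (M) with $\nu>2$. By Kolmogorov's criterion, $f\in C^{2,\theta}(\mathcal X)$ for some $\theta\in(0,1]$, and we take $\theta=1$ under (SE). Let $K\ge1$ be the least number that bounds both $\|\nabla^2f\|$ and the $\theta$-Hölder constant of $\nabla^2 f$. It has a Gaussian tail. Define
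$$\kappa(\varrho)=\inf_{y\in\mathcal X,\ 0<|y-x^*|\le\varrho}\frac{f^*-f(y)}{|y-x^*|^2},\qquad\kappa=\kappa(\infty).$$

Suppose $x^*$ lies in the relatively open face $F$, whose set of free coordinates is $I$. Call $x^*$ *$\tau$-flat* if $\nabla_I^2f(x^*)$ has an eigenvalue in $(-\tau,\tau)$, or if $|\partial_if(x^*)|<\tau$ for some $i\notin I$. For $\tau\le1\le M$, we claim that
$$K\le M,\quad x^*\text{ not }\tau\text{-flat},\quad M\varrho^\theta\le\tau/4\quad\Longrightarrow\quad\kappa(\varrho)\ge\tau/4.\tag{9}$$
To see this, split $v=y-x^*$ into its tangential part $v_I$ and normal part $v_N$. For $|v|\le\varrho$, the optimality conditions and Taylor's theorem give
$$f^*-f(y)\ge\tau|v_N|+\tfrac\tau2|v_I|^2-M|v||v_N|-M|v|^{2+\theta}\ge\tfrac\tau4|v|^2.$$

**Lemma B.2.** Fix a relatively open face $F$ and a continuous $\chi>0$ on $\mathcal X$. Put
$$\mathbb P_\chi(E)=\frac{\mathbb E[\chi(x^*);\,x^*\in F,\ E]}{\int_F\chi},$$
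using counting measure if $F$ is a vertex. For $t,\tau\in(0,1]$, the following hold with constants independent of $\chi$.

- (a) $\mathbb P_\chi(K>M)\le Ce^{-cM^2}$ for $M\ge0$.
- (b) $\mathbb P_\chi(K\le M,\ \kappa<t)\le CM^dt$ for $M\ge1$.
- (c) $\mathbb P_\chi(K\le M,\ \kappa<t,\ x^*\text{ is }\tau\text{-flat})\le CM^dt\tau$ for $M\ge1$.
- (d) $\mathbb P_\chi(\kappa(\varrho)<t)\le Ct(t+\varrho^\theta)\log^{d+1}(e/t)$.

Taking $\chi=1$ and summing over the faces gives the same bounds for $\mathbb P$.

*Proof.* For a random relatively open set $O\subset F$, put
$$\pi(O)=\sup_{x\in F,\,|v|\le1}\mathbb P(x\in O\mid\nabla_If(x)=v),\qquad Y_\delta=\delta^{-|I|}\int_O\chi(x)1\{|\nabla_If(x)|\le\delta\}\,dx.$$
The gradient has a bounded density, so $\mathbb EY_\delta\le C\pi(O)\int_F\chi$ for $\delta\le1$.

Suppose $x^*\in O$ and $K\le M$. For small $\delta$, the indicator equals one on a ball in $O$ of radius $\delta/M$ about $x^*$. Thus $\liminf_{\delta\to0}Y_\delta\ge cM^{-d}\chi(x^*)$, and Fatou's lemma gives
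$$\mathbb P_\chi(x^*\in O,\ K\le M)\le CM^d\pi(O).\tag{10}$$
If $\nabla_I^2f(x^*)$ has an eigenvalue in $(-\tau,\tau)$, we can replace the ball by a box. Its half-side is $\delta/(2d\tau)$ in that eigendirection and $\delta/(2dM)$ in the others. Restricted to this event, (10) therefore gains a factor $\tau$.

For (a), take $O=F$ if $K>M/2$, and $O=\emptyset$ otherwise. Conditioning on $\nabla_If(x)=v$ reduces the covariance and adds a mean of bounded $C^{2,\theta}$ norm. Hence $\pi(O)\le Ce^{-cM^2}$. Summing (10) over dyadic $M$ proves (a).

For (b), let $O_s$ be the set of $x\in F$ such that

- $f(x)>f^*-ts^2$, and
- $f(x)-f(y)<t|x-y|^2$ for some $y\in\mathcal X$ with $|x-y|>s$.

This set is open. The events $\{x^*\in O_s\}$ increase to $\{x^*\in F,\ \kappa<t\}$ as $s\downarrow0$. If $x\in O_s$, then
$$\inf_{y\in\mathcal X,\ |y-x|>s}\frac{f(x)-f(y)}{|x-y|^2}\in[-t,t].$$
Write $f=f(x)k(x,\cdot)/k(x,x)+\tilde f$. The process $\tilde f$ is independent of $f(x)$ and determines $\nabla f(x)$. Given $\tilde f$, the infimum increases with $f(x)$ at rate at least $c$, by Section A.1. Therefore $\mathbb P(x\in O_s\mid\nabla f(x))\le Ct$, and (10) proves (b).

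For (c), a small eigenvalue supplies the factor $\tau$ as noted above. For a small normal derivative, apply (10) to $O_s\cap\{|\partial_if|<\tau\}$, for which $\pi\le Ct\tau$.

For (d), take $M=\log(e/t)$ and $\tau=4\max(t,M\varrho^\theta)$. By (a), the event $K>M$ contributes at most $Ct^2$. On $K\le M$, use (9) and (c) if $\tau\le1$, and use (b) otherwise. ∎

### B.5 Proof of Theorem 6.5

#### B.5.1 Proving Part 1 of Theorem 6.5

Only a bounded number of pairs $(q,J)$ satisfy (1), and the search uses fresh noise. By Proposition 6.2, it suffices to bound the expected regret of the search for each such deterministic pair and add the bounds.

Fix a pair. For $j\le J$, condition (1) gives
$$h_j^{\hat\nu}\asymp\varepsilon_j,\qquad T^{-1/2}\asymp\varepsilon_J\le\varepsilon_jw_j^{-2},\qquad T^c\le w_0\le T^{1/8},\qquad m_j\ge cT/w_j^2.$$
Write $f=\sum_{i\ge0}f_i$, where the $f_i$ are independent with spectral densities $\Psi1_{\Omega_i}$. Let $U_{i,j}$ be as in Lemma B.1, with $u=f_i$ and $r=q+1$. Put $r_0=2$ if $\nu>2$, and $r_0=0$ otherwise. We use the lemma with $a<\nu-r_0$. Its case $j=0$ shows that the series converges almost surely in $C^{r_0}(\mathcal X)$.

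**Step 1: accuracy of the fits.** Let $I_Q$ be noiseless interpolation on $Q\in\mathcal Q_j$. It satisfies $\|I_Qu\|_{r_0,h_j,Q}\le C\sup_Q|u|$, and it reproduces polynomials of total degree $q$. Subtracting a Taylor polynomial from each $f_i$ with $i\le j$, we get
$$\frac{\|f-I_Qf\|_{r_0,h_j,Q}}{\sqrt{1+D_Q}}\le C\sum_{i\le j}\varepsilon_i2^{-(q+1)(j-i)}U_{i,j}+C\sum_{i>j}\varepsilon_i2^{r_0(i-j)}U_{i,j}.$$
The right side does not depend on $Q$. Its $L^p$ norm is at most $C\varepsilon_j$, since $q+1>\nu>r_0+a$.

At level $j$ there are at most $Cw_j$ nodes. Given the past, the average noise at each is Gaussian with standard deviation at most $Cw_jT^{-1/2}\le C\varepsilon_j/w_j$. So the largest absolute average noise also has $L^p$ norm at most $C\varepsilon_j$. Hence there are variables $W_j\ge1$, with $\|W_j\|_p\le C$ for every $p$, such that
$$\|f-g_Q\|_{r_0,h_j,Q}\le W_j\varepsilon_j\sqrt{1+D_Q}\qquad(Q\in\mathcal C_j).\tag{11}$$

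**Step 2: survival of the optimal cell.** Let $Q_j^*\in\mathcal Q_j$ be nested cells containing $x^*$. Suppose that $Q_j^*\in\mathcal C_j$ and that $Q\in\mathcal C_j$ scores at least as high. By (11),
$$D_Q\le W_j+W_j\sqrt{1+D_Q},$$
so $1+D_Q\le9W_j^2$. There are at most $(3W_j)^{2\gamma}\Xi_j$ such cells.

Call level $j$ *good* if
$$(3W_j)^{2\gamma}\Xi_j\le w_j\quad\text{and}\quad dW_j\varepsilon_j\le w_jh_j^{\hat\nu}.$$
By (7) and Markov's inequality, level $j$ fails to be good with probability at most $C_pw_j^{-p}$, for every $p$.

Let $j^*$ be the largest $j\le J$ such that levels $0,\dots,j$ are all good. Level $0$ fails with probability $O(T^{-8})$, which we may ignore. On $\{j^*=j\}$ we have $Q_j^*\in\mathcal C_j$. If $j<J$, this event also requires level $j+1$ to fail. Therefore, for every $p$,
$$\mathbb P(j^*=j)\le C_p2^{-p(J-j)}.\tag{12}$$

**Step 3: regret when $\nu\le2$.** A multilinear function on a cube attains its maximum at a vertex. Comparing $f$ with its multilinear interpolant on $Q_l^*$, where $D_{Q_l^*}=0$, gives
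$$\Delta_l:=f^*-\max_{\text{vertices of }Q_l^*}f\le C\sum_i\varepsilon_i\min(1,4^{i-l})\,U_{i,l}.$$
Thus $\|\Delta_l\|_2\le C\varepsilon_l$ if $\nu<2$, and $\|\Delta_l\|_2\le C(l+1)\varepsilon_l$ if $\nu=2$.

On $\{j^*=j\}$, Grid evaluates the vertices of $Q_l^*$ for a deterministic $l$ with $h_l\asymp h_jm_j^{-1/d}$. On this event $S_T\le R_j:=\Delta_l$, and
$$\|R_j\|_2\le C2^{C(J-j)}T^{-1/2-\nu/d},$$
with an extra factor $\log T$ if $\nu=2$.

**Step 4: regret when $\nu>2$.** On $\{j^*=j\}$, inequality (11) and goodness verify the hypotheses of Proposition 6.4 on $Q_j^*$. Hence
$$S_T\le R_j:=CB_j^2m_j^{-2/d}\Lambda_j(1+\log\Lambda_j)^4,\qquad\Lambda_j=1+\big(\kappa(\sqrt d\,h_j)+B_j/h_j\big)^{-1}.$$
The event $\Lambda_j>1+1/t$ requires both $\kappa(\sqrt d\,h_j)<t$ and $t\ge ch_j^{\nu-2}$. The latter gives $h_j^\theta\le Ct^{\theta/(\nu-2)}$. By Lemma B.2(d), there is $a_0\in(0,1)$ such that
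$$\mathbb P(\Lambda_j>1+1/t)\le Ct^{1+2a_0}\qquad(0<t\le1).$$
It follows that
$$\|R_j\|_{1+a_0}\le CB_j^2m_j^{-2/d}\le C2^{C(J-j)}T^{-1+1/\nu-2/d}.$$

In both cases,
$$\mathbb ES_T\le O(T^{-4})+\sum_{j\le J}\mathbb E[R_j;\,j^*=j].$$
Apply Hölder's inequality and (12) with $p$ large. The sum is then at most the claimed rate times a convergent geometric series in $J-j$. ∎

#### B.5.2 Proving Part 2 of Theorem 6.5

Let $P$ be the Taylor polynomial of $f$ of total degree $n$ at the center of $\mathcal X$. Under (SE), $\mathbb E|\partial^\alpha f(x)|^2\le C^{|\alpha|+1}|\alpha|!$. Taylor's theorem and (5) give
$$\mathbb E\|f-P\|_{2,1,\mathcal X}\le C^n/\sqrt{n!}=T^{-10+o(1)}.$$
Hence there is an event $E_0$ of probability $1-O(T^{-8})$ on which

- $\|f-P\|_{2,1,\mathcal X}\le1/T$ and $K\le\log T$, and
- every average noise in the fits of step 1 has size at most $Cn^{d/2}\sqrt{(\log T)/T}$.

The polynomial $g_F-P$ interpolates $f-P$ plus the noise. The Lebesgue constant and two applications of Markov's polynomial inequality cost a factor $Cn^4(\log n)^d$. Therefore, on $E_0$, the gradient and Hessian of $f-g_F$ along $F$ have norm at most $\eta$, for every face $F$.

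We work on $E_0$, put $\tau=T^{-1/31}$, and consider four cases.

**Case 1: $x^*$ is on the boundary.** If it is a vertex, then $S_T=0$. Otherwise it lies on a face of dimension $1\le d'<d$. Step 1 and Proposition 6.4 give
$$S_T\le\tilde O(T^{-1-2/d'})\big(1+(\kappa+\eta)^{-1}\big).\tag{13}$$
Integrating Lemma B.2(b) gives $\mathbb E[(\kappa+\eta)^{-1};E_0]=\tilde O(1)$. This case contributes $o(\rho_T)$.

**Case 2: $x^*$ is interior and $\tau$-flat.** Here $\kappa\le\tau/2<1$, and (13) holds with $d'=d$. Integrating Lemma B.2(c) shows that this case contributes $\tilde O(\tau T^{-1-2/d})=o(\rho_T)$.

**Case 3: $x^*$ is interior and not $\tau$-flat, and $\kappa<T^{-1/8}$.** For the side length $h$ in step 2, (9) gives $\kappa(\sqrt d\,h)\ge\tau/4$. Proposition 6.4, applied to a cube containing $x^*$, yields
$$S_T\le\tilde O(T^{-1-2/d}h^{-2}\tau^{-1})\le\tilde O(T^{-1-2/d+1/10}).$$
By Lemma B.2(b), this case has probability $\tilde O(T^{-1/8})$. It contributes $o(\rho_T)$.

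**Case 4: $x^*$ is interior and $\kappa\ge T^{-1/8}$.** As in (8), $|\hat x-x^*|\le\eta T^{1/8}<T^{-1/4}$. Thus $a^*=\nabla(f-g)(x^*)$ differs from $\nabla(f-g)(\hat x)$ by at most $\eta^2T^{1/8}=o(T^{-1/2})$.

Condition on $f$ and the data of step 1. By (4), $\hat G_i$ is Gaussian with variance at most $Cb(\hat x_i)^2/T$ and bias at most $(2n^2+1)/T$. The least $l\ge0$ with $a^*\in A_l$, denoted $l^*$, therefore satisfies
$$\mathbb P(l^*>l)\le Ce^{-c4^l}.$$
In particular, the event $l^*>\log T$ is negligible.

Put $\chi(x)=\prod_ib(x_i)^{2/d}$. The sides of $A_l$ differ by a factor at most $n$, so its net has covering radius at most $C(\operatorname{vol}A_l/m^{(l)})^{1/d}$. Step 4 thus uses some $a$ with
$$|a-a^*|^2\le C4^{l^*}(l^*+1)^4\,T^{-1-2/d}\chi(\hat x).$$
Let $x^*+v$ be the point evaluated for this $a$, and let $\Delta$ be its regret. Put $\kappa'=\kappa(2T^{-1/4})$, which is at least $T^{-1/8}\ge\eta$. Optimality and Taylor's theorem give
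$$\kappa'|v|^2\le\Delta\le|a-a^*||v|+\tfrac\eta2|v|^2,$$
and hence $\Delta\le4|a-a^*|^2/\kappa'$.

Since $b(u)\asymp n/\sqrt{u(1-u)+n^{-2}}$ and $|\hat x-x^*|\le n^{-2}$, we have $\chi(\hat x)\le C\chi(x^*)$. After averaging over $l^*$, this case contributes at most
$$CT^{-1-2/d}\,\mathbb E\big[\chi(x^*)/\kappa';\ x^*\text{ interior},\ \kappa'\ge T^{-1/8}\big].$$
By Lemma B.2(a), $\mathbb P_\chi$ has bounded total mass. By Lemma B.2(d), $\mathbb P_\chi(\kappa'<t)\le Ct^{3/2}$ for $T^{-1/8}\le t\le1$. The last expectation is therefore at most
$$C\int_{\mathcal X}\chi=C\Big(\int_0^1b(u)^{2/d}du\Big)^d\le\begin{cases}Cn^2,&d\ge2,\\ Cn^2\log n,&d=1.\end{cases}$$
This gives $\mathbb ES_T\le C\rho_T$. ∎

### B.6 Proof of Theorem 6.6

Let $p_0$ be the probability that $x^*$ is interior. It is positive. Indeed, write $f=f(x)k(x,\cdot)/k(x,x)+\tilde f$ with $x$ the center of $\mathcal X$. Given $\tilde f$, a sufficiently large value of $f(x)$ exceeds all boundary values. Put $\delta=p_0/8$.

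By continuity and uniqueness of the maximizer, there is a constant $\varrho_0>0$ such that the event
$$E_1=\{\text{every point within }\varrho_0\text{ of }\partial\mathcal X\text{ has regret at least }\varrho_0\}$$
has probability at least $p_0-\delta$.

#### B.6.1 Proving the Bound for $\nu<2$

We need a persistence estimate that tolerates a smooth drift.

**Lemma B.3.** Let $\nu<2$ and $A\ge0$, and put
$$\pi_l(A)=\sup_{u\in\mathcal G,\ a\in\mathbb R^d}\mathbb P\big(u(x)-u(0)+a\cdot x-A|x|^2\le\varepsilon_l\ \text{ for all }x\in[-1,1]^d\big).$$
Then $\pi_l(A)\le C_A2^{-ld}$.

*Proof.* First let $A=0$, and translate the event to the lower corner of a cell $Q\in\mathcal Q_l$. Its probability is unchanged by stationarity. The translated event implies $D_Q(v)\le1$ for $v(x)=u(x)+a\cdot x$. Summing over the cells and using Proposition 6.3 gives $\pi_l(0)\le C2^{-ld}$.

Next, apply (3) with a fixed smooth compactly supported function equal to $|x|^2$ on $[-1,1]^d$. This gives
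$$\pi_l(1)^2\le C\pi_l(0)\pi_l(2).$$
Restricting the event to $[-h_i,h_i]^d$ and rescaling gives, for $i\le l$,
$$\pi_l(A)\le\pi_{l-i}\big(A2^{-i(2-\nu)}\big).\tag{14}$$
Fix $i$ with $2^{i(2-\nu)}\ge2$. Then $z_l=2^{ld}\pi_l(1)$ satisfies $z_l^2\le Cz_{l-i}$ for $l\ge i$, so it is bounded. Another application of (14) handles general $A$. ∎

Choose $j$ minimal with $T\varepsilon_j^2\le c_1$, for a small constant $c_1$, and write $h=h_j$. Split $f=f^{\rm lo}+f^{\rm hi}$ into independent stationary parts, where $f^{\rm hi}$ has spectral density $\min(\Psi,h^{2\nu+d})$. Then

- $\operatorname{Var}f^{\rm hi}(0)\le Ch^{2\nu}$ and $h^{-\nu}f^{\rm hi}(h\,\cdot)\in\mathcal G$;
- the spectrum of $f^{\rm lo}$ lies in $\{|\omega|\le C/h\}$.

Let $\mathbb P_0$ be the joint law of both parts and the run when the algorithm receives $f^{\rm lo}(x_t)+\xi_t$. Under $\mathbb P_0$, the process $f^{\rm hi}$ is independent of $f^{\rm lo}$ and the queries. The chain rule gives
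$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{T\operatorname{Var}f^{\rm hi}(0)}{2\sigma^2}\le Cc_1.$$
By Pinsker's inequality, we may fix $c_1$ so that the total variation distance is at most $\delta$.

Apply Lemma B.1 to the bands of $f^{\rm lo}$, and note that $\sum_{i\le j+C}\varepsilon_ih_i^{-2}\le Ch^{\nu-2}$. For a large constant $A$, Markov's inequality shows that the event
$$E_2=\{\|\nabla^2f^{\rm lo}\|\le Ah^{\nu-2}\text{ on }3Q,\text{ for every }Q\in\mathcal Q_j\text{ with }D_Q\le1\}$$
has probability at least $1-\delta$. Both $E_1$ and $E_2$ have the same probability under $\mathbb P_0$ as under $\mathbb P$.

Suppose that $E_1\cap E_2$ holds and that $f^*-f(x_t)\le\varepsilon_{j+l}$ for some $l\ge0$. A cell $Q\in\mathcal Q_j$ containing $x_t$ then has $D_Q\le1$, and $x_t+[-h,h]^d\subset\mathcal X\cap3Q$. Taylor's theorem for $f^{\rm lo}$ gives, for all $x\in[-1,1]^d$,
$$h^{-\nu}\big(f^{\rm hi}(x_t+hx)-f^{\rm hi}(x_t)\big)+h^{1-\nu}\nabla f^{\rm lo}(x_t)\cdot x-A|x|^2\le\varepsilon_l.$$
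Under $\mathbb P_0$, given $f^{\rm lo}$ and the queries, the displayed event has probability at most $C_A2^{-ld}$ by Lemma B.3.

Choose $l$ minimal with $C_AT2^{-ld}\le\delta$. A union bound over $t$, followed by the total variation bound, gives
$$\mathbb P(S_T>\varepsilon_{j+l})\ge p_0-4\delta=p_0/2.$$
Since $\varepsilon_{j+l}\asymp T^{-1/2-\nu/d}$, the claim follows. ∎

#### B.6.2 Proving the Bound for $\nu\ge2$, and for the SE Kernel with $d\ge2$

Given the history before step $t$ and the algorithm's randomness, $f$ is Gaussian, with the covariance obtained by treating the past queries as fixed. For a unit vector $v$,
$$\operatorname{Var}(\partial_vf(y)\mid\text{history})=\min_{\lambda}\Big\{\Big\|\partial_vk(y,\cdot)-\sum_{i<t}\lambda_ik(x_i,\cdot)\Big\|_{\mathcal H}^2+\sigma^2|\lambda|^2\Big\}.$$
By Cauchy–Schwarz, for every nonzero $\phi\in\mathcal H$ this is at least
$$\frac{(\partial_v\phi(y))^2}{\|\phi\|_{\mathcal H}^2+\sigma^{-2}T\sup_{\mathcal X}\phi^2}.\tag{15}$$

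Under (M), take the bump $h^\nu\psi((\cdot-y)/h)$ with $h=T^{-1/(2\nu)}$, where $\psi(x)$ is $v\cdot x$ times a fixed cutoff. Then (15) is at least $\eta_0^2:=cT^{-1+1/\nu}$.

Under (SE), let $N$ be the largest odd integer below $\log T/(2\log\log T)$, and let $\mathsf T_N$ be the Chebyshev polynomial. Expanding the kernel in a power series shows that the functions
$$s^{-1}k(x,y)\prod_i\frac{((x_i-y_i)/\ell_i)^{\alpha_i}}{\sqrt{\alpha_i!}}$$
of $x$ are orthonormal in $\mathcal H$. Let $L:\mathcal X\to[-1,1]$ be affine. The coefficients of $\mathsf T_N(L(x))$ in powers of $x-y$ have absolute sum at most $C^N$. Therefore
$$\phi(x)=T^{-1/2}k(x,y)\,\mathsf T_N(L(x))\tag{16}$$
satisfies $\|\phi\|_{\mathcal H}\le T^{-1/2}C^N\sqrt{N!}\le1$ and $\sup_{\mathcal X}|\phi|\le CT^{-1/2}$. Take $L(x)=v\cdot(x-y)/\sqrt d$. Since $|\mathsf T_N'(0)|=N$, (15) is at least $\eta_0^2:=cN^2/T$.

In both cases, the conditional covariance of $\nabla f(x_t)$ is at least $\eta_0^2$ times the identity. Hence
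$$\mathbb P\big(\min_{t\le T}|\nabla f(x_t)|\le\zeta\big)\le CT(\zeta/\eta_0)^d\le\delta\qquad\text{for }\zeta=c\eta_0T^{-1/d}.$$

Under (SE), or if $\nu>2$, the gradient is $M$-Lipschitz with probability at least $1-\delta$, for a constant $M$. Consider a query at distance more than $\varrho_0$ from the boundary, with $|\nabla f(x_t)|>\zeta$. A step of length $\zeta/(2M)$ along its gradient increases $f$ by at least $\zeta^2/(4M)$. On $E_1$, queries nearer the boundary have regret at least $\varrho_0$. Thus $S_T\ge c\zeta^2$ with probability at least $p_0/2$, which is the required bound.

If $\nu=2$, the spectral density gives
$$\mathbb E|\nabla f(x)-\nabla f(y)|^2\le C|x-y|^2\log(e+1/|x-y|).$$
By Dudley's bound on the modulus of continuity, $|\nabla f(x)-\nabla f(y)|\le M|x-y|\log(e+1/|x-y|)$ throughout $\mathcal X$, with probability at least $1-\delta$ for a constant $M$. The same argument, with a step of length $c\zeta/\log T$, gives $\mathbb ES_T\ge c\zeta^2/\log T$. ∎

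#### B.6.3 Proving the Bound for the SE Kernel with $d=1$

The extra factor comes from maximizers near an endpoint. Let $u\in[2/N,u_0]$ be a power of two, where $u_0\le1/8$ is a small constant, and put $I_u=[u/2,4u]$.

The zeros of $z\mapsto\mathsf T_N(1-2z)$ are $\sin^2((2i-1)\pi/(4N))$, and consecutive zeros have ratio at most $9$. For $y\in I_u$, we can therefore choose $\lambda\in[1/9,1]$ so that $\lambda y$ is a zero. The derivative of $\mathsf T_N(1-2\lambda x)$ at $y$ then has size
$$\frac{\lambda N}{\sqrt{\lambda y(1-\lambda y)}}\ge\frac N{3\sqrt y}.$$
By (15) and (16), the conditional standard deviation of $f'(y)$ is at least $\eta_u:=cN/\sqrt{Tu}$.

Write $f=Z\varphi+\tilde f$, where $Z=f'(0)$, the function $\varphi$ is deterministic with $\varphi'(0)=1$, and $\tilde f$ is independent of $Z$ with $\tilde f'(0)=0$. The RKHS contains every polynomial times a fixed Gaussian, so it is dense in $C^2[0,1]$. The law of $f$ thus has full support there, and $\mathbb P(\sup|\tilde f''+1|\le1/20)>0$.

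Intersect this event with $\{1.2u\le Z\le1.7u\}$. For $u_0$ small, it follows that
$$H_u=\{x^*\in(u,2u),\ \sup|f''+1|\le1/10\}$$
has probability at least $c_2u$, for a constant $c_2>0$.

Also, $\varphi'\ge1/2$ on $[0,4u_0]$ for $u_0$ small. If $|f'(x)|\le\eta_u$ for some $x\in I_u$, then $|Z|\le2\eta_u+8u\sup|\tilde f''|$. Since $\eta_u\le u$, independence gives
$$\mathbb P\big(\min_{I_u}|f'|\le\eta_u\big)\le Cu.\tag{17}$$

A Gaussian variable $X$ with standard deviation at least $\eta_u$ satisfies
$$\mathbb P(|X|\le\zeta)\le C(\zeta/\eta_u)\,\mathbb P(|X|\le\eta_u)\qquad(\zeta\le\eta_u/2).$$
This is because its density at any point is at most $e^{1/8}$ times its average over the centered interval of length $\eta_u$. Apply this conditionally to $f'(x_t)$ whenever $x_t\in I_u$, with $\zeta_u=c_3\eta_u/T$. Summing over $t$ and using (17),
$$\mathbb P(\exists t\le T:\ x_t\in I_u,\ |f'(x_t)|\le\zeta_u)\le Cc_3u\le c_2u/2$$
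for a small constant $c_3$.

On $H_u$, we have $f^*-f(x)\ge f'(x)^2/3$ everywhere, and $|f'|>\zeta_u$ outside $I_u$. Therefore
$$\mathbb E[S_T;H_u]\ge cu\zeta_u^2\ge cN^2T^{-3}.$$
The events $H_u$ are disjoint, and there are at least $c\log N$ admissible values of $u$. Hence $\mathbb ES_T\ge cT^{-3}N^2\log N\ge c\rho_T$. ∎
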